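\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1:}\ }
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Binning Beats Time Sharing Just Beyond the Decode and Forward Point of the Symmetric Gaussian Primitive Diamond Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the diamond channel in which two relays hear one user through the same filter with independent Gaussian noises of equal power, and reach the destination over fronthaul links of rate $C$. The filter is modeled by finitely many flat bands. Decode and forward (DF) meets the cut-set bound $2C$ up to a rate $C_0$. Just beyond it, the best known scheme is time sharing between DF and compress and forward (CF). We give a superposition scheme in which the relays decode a bin and then forward either a short codeword inside the bin or an erasure. It strictly improves every Gaussian CF-DF time sharing allocation that uses DF and has rate below $2C$. With a new upper bound, it shows that for $C=C_0+\delta$ and small $\delta$ the capacity falls short of $2C$ by at least order $\delta^2\ln(1/\delta)$ and at most order $\delta^{3/2}\ln^2(1/\delta)$. The capacity therefore has slope $2$ at $C_0$, while Gaussian time sharing leaves $C_0$ with slope at most $2/7$.
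\end{abstract}

\section{Introduction}
In a cloud radio access network, the radio heads that hear a user report to a central decoder over links of limited rate. The primitive diamond channel is the smallest model of such a system. Its relays may decode the message, which wastes no fronthaul but gains nothing from the second observation. They may instead compress their observations \cite{SSSK}, which is optimal for oblivious relays \cite{AZCS} but spends fronthaul on describing noise.

Katz, Peleg and Shamai \cite{KPS} studied how to combine the two methods on the symmetric Gaussian channel. Their Theorem~1 states that superposing a Gaussian DF layer and a Gaussian CF layer is never better than one of the two layers alone, so that time sharing is at least as good as this superposition. They optimized time sharing over a filtered channel, and asked whether more can be achieved when the relays decode a bin index and then compress with its help. Time sharing is still the benchmark inner bound in the recent work of G\"und\"uz, Liu and Liu \cite{GLL}. The best Gaussian upper bound known to us is that of Wu, \"Ozg\"ur, Peleg and Shamai \cite{WOPS}, with which the bound of \cite{GLL} coincides. These inner and outer bounds separate, already in their slopes, at the fronthaul rate $C_0$ where DF stops meeting the cut-set bound.

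In this paper we answer the binning question affirmatively and determine the slope. We show that the capacity $R^*(C)$ satisfies
\begin{equation}\label{main}
\frac{1}{40\Gamma}\,\delta^2\ln\frac1\delta\ \le\ 2C-R^*(C)\ \le\ b\,\delta^{3/2}\ln^2\frac1\delta,
\qquad C=C_0+\delta,
\end{equation}
for all sufficiently small $\delta>0$, where $\Gamma$ and $b$ depend only on the power and the filter. Thus the capacity exceeds the DF rate by $(2-o(1))\delta$, while the time sharing of \cite{KPS} exceeds it by at most $2\delta/7$. On the flat channel the left inequality in (\ref{main}) improves on \cite{WOPS,GLL}, which give only order $\delta^2$. The gain over Gaussian time sharing is not confined to small $\delta$. It holds whenever the optimal allocation uses DF and $C>C_0$. On a flat channel with signal to noise ratio (SNR) at least $3$, this includes all $0<\delta\le\frac12$ bit. The conclusion of \cite[Theorem 1]{KPS} is therefore a property of the Gaussian layers considered there, and fails for general superposition. We do not determine the exact order of $2C-R^*(C)$, and we do not claim that the gain is numerically large.

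Our scheme lies within the framework of partial decoding followed by compression \cite{CEG,SSSK}. The new part is the choice of the two layers. It uses erasure decoding \cite{Forney} and the fluctuations of the information density over a short block \cite{PPV}. These fluctuations give the relays a diversity of the kind that fading gives in the broadcast approach \cite{ZK}. A large gain from a small added resource was found in \cite{KEL} for a different resource, namely cooperation between relays. Our upper bound starts from the smoothing and transportation arguments of \cite{LO,BWO}, and adds an inequality that uses the conditional independence of the two relay messages.

The system model is given next. Section~\ref{prelim} collects the known schemes and bounds. Section~\ref{spc} constructs the superposition scheme. Sections~\ref{flat} and~\ref{selective} compare it with time sharing for flat and frequency-selective channels. Section~\ref{capacity} proves the upper bound and (\ref{main}), and Section~\ref{concl} lists what remains open.

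\subsection{System model}
Logarithms are natural, and rates are in nats per real channel use unless bits are specified. As in \cite[Eq.~(26)]{KPS}, the filter is represented by $N$ parallel flat bands of equal width. The number $N$ is arbitrary, and the gains $H_1,\dots,H_N\ge0$ are not all zero. In a block of $n$ real channel uses, relay $i$ observes
\begin{equation}
Y_i=\mathsf H X_{\rm in}+Z_i,\qquad i=1,2,
\end{equation}
where $\mathsf H$ is diagonal with $n/N$ entries equal to each $H_k$, and $Z_1,Z_2\sim\cN(0,I)$ are independent of each other and of the input. The input is a function of a uniform message and satisfies $\E|X_{\rm in}|^2\le nP$, with $P>0$. Relay $i$ sends an index $f_i(Y_i)$ with at most $e^{nC}$ values, and the destination decodes from the two indices. The relays know the codebook. The capacity $R^*(C)$ is the supremum of the rates achievable with vanishing average error probability. We write $\Gamma=P\max_kH_k^2$. The flat channel is the case $N=1$, $H_1=1$.

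\section{Preliminaries}\label{prelim}
We say that a transmission mode has rate $R$ and \emph{overhead} $\Omega$ if it achieves all rates below $R$ with $2C=R+\Omega$. When modes share time or frequency, their rates, powers and overheads are averaged.

\subsection{Decode and forward}
In a band with SNR $A$, DF has rate $\frac12\ln(1+A)$ and zero overhead, since each relay forwards half of the decoded message. Let $R_{DF}$ be the water-filling capacity from the user to one relay, and put $C_0=R_{DF}/2$. The cut-set bound gives $R^*(C)\le2C$, so $R^*(C)=2C$ for $C\le C_0$.

\subsection{Compress and forward}
At SNR $A$, the Gaussian CF rate of \cite{SSSK}, in the form \cite[Eq.~(2)]{KPS}, is
\[
\max_{0\le\theta<1}\min\Big\{\tfrac12\ln(1+2\theta A),\ \tfrac12\ln(1+\theta A)+C+\tfrac12\ln(1-\theta),\ 2C+\ln(1-\theta)\Big\},
\]
where $1/\theta-1$ is the quantization noise variance. The middle term is at least the average of the other two, and these two are equal at the optimum. The CF modes are therefore
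\begin{equation}\label{cf}
R=\tfrac12\ln(1+2\theta A),\qquad \Omega=-\ln(1-\theta),\qquad 0\le\theta<1 .
\end{equation}

\subsection{Time sharing}
An \emph{allocation} gives each band a DF slot, a CF slot as in (\ref{cf}) and an idle slot, each with its own duration and power. It is feasible if its average power is at most $P$ and its total rate and overhead satisfy $R+\Omega\le2C$. The largest feasible rate, denoted by $R_{TS}(C)$, is the rate optimized in \cite{KPS}.

One may also let CF use any scalar input $X$ and any test channels from $Y_i$ to $U_i$, as in \cite[Theorem 4]{GLL}. Such a mode has rate at most $I(X;U_1,U_2)$ and overhead at least $I(Y_1;U_1|X)+I(Y_2;U_2|X)$.

\head{Lemma 1} Let $\delta>0$.
\begin{enumerate}
\item For every filter, $R_{TS}(C_0+\delta)\le R_{DF}+2\delta/7$.
\item On the flat channel there is $\kappa=\kappa(P)<2$ such that time sharing between DF and CF with arbitrary scalar inputs and test channels has rate at most $R_{DF}+\kappa\delta$ at $C=C_0+\delta$.
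\end{enumerate}
\head{Proof} See Appendix~\ref{app1}.\done

\subsection{Superposition coding}
We use the following block form of partial decoding and compression \cite{CEG,SSSK}, on a flat channel with SNR $A$.

\head{Lemma 2} Let $V$ be a random vector and let $W$ be finite-valued and independent of $V$. Let $X=x(V,W)\in\mathbb R^\ell$ satisfy $\E|X|^2\le\ell A$. Let $Y_i=X+Z_i$ and $U_i=u(V,Y_i)$, where $u$ takes finitely many values. Then there is a mode with
\begin{equation}\label{block}
R=\frac{I(V;Y_1)+I(W;U_1,U_2|V)}{\ell},\qquad \Omega=\frac{2H(U_1|V,W)}{\ell}.
\end{equation}
\head{Proof} Code over $k$ blocks. Draw $e^{kR_1}$ sequences $V^k$ and $e^{kR_2}$ sequences $W^k$, all i.i.d. The message selects one of each, and block $j$ carries $x(V_j,W_j)$. Averaged over the codebooks, the blocks are i.i.d., so both relays decode $V^k$ if $R_1<I(V;Y_1)$.

Each relay forwards half of the index of $V^k$, and a random hash of $U_i^k$ at a rate slightly above $\frac12H(U_1,U_2|V)$ per block. By symmetry this rate exceeds $H(U_1|U_2,V)=H(U_2|U_1,V)$. By the Slepian--Wolf theorem the destination recovers $U_1^k$ and $U_2^k$. It then decodes $W^k$ if $R_2<I(W;U_1,U_2|V)$. Since $U_1,U_2$ are i.i.d.\ given $(V,W)$, the total fronthaul per block approaches $I(V;Y_1)+H(U_1,U_2|V)=\ell(R+\Omega)$. By the law of large numbers, transmissions with power above $A+\epsilon$ have vanishing probability and can be replaced by zero. An arbitrarily small idle time removes the excess power and fronthaul.\done

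\subsection{Upper bounds}
The bound of \cite{WOPS}, restated in \cite[Theorem 2 and Eq.~(13)]{GLL}, is a maximum over two angles. On the flat channel, with both cosines equal to $c$, its constraints are
\[
R\le\tfrac12\ln\Big(1+P-\tfrac{c^2}{2}+c\sqrt{P^2+P+\tfrac{c^2}{4}}\Big),\quad
R\le R_{DF}+C+\tfrac12\ln(1-c^2),\quad R\le2C+\ln(1-c^2).
\]
Taking $c$ to be a large enough multiple of $\delta$ shows that this bound is $2C-O(\delta^2)$ at $C=C_0+\delta$.

\subsection{Standard tools}
We use four known facts. Here $\Phi$ is the standard normal distribution function.
\begin{enumerate}
\item \emph{Cram\'er's theorem} \cite[Sec.~XVI.7]{Feller}. Let $\xi_j$ be i.i.d.\ with mean $\mu$, variance $\sigma^2>0$ and a moment generating function that is finite near zero. If $0\le t=o(m^{1/6})$, then $\Pr\{\sum_{j=1}^m\xi_j\le m\mu-t\sigma\sqrt m\}=(1+o(1))\Phi(-t)$.
\item \emph{Talagrand's inequality} \cite{Tal}. A random vector $Z$ with law $Q$ can be coupled with $Z'\sim\cN(0,I)$ so that $\E|Z-Z'|^2\le2D(Q\|\cN(0,I))$.
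\item \emph{The I-MMSE relation} \cite{GSV}. If $\E|X|^2<\infty$ and $Z\sim\cN(0,I)$ is independent of $X$, then $\frac{d}{ds}I(X;\sqrt sX+Z)=\frac12\E|X-\E[X|\sqrt sX+Z]|^2$.
\item \emph{The innovations theorem} \cite[Ch.~7]{LS}. Let $X$ be bounded, let $B$ be an independent standard Brownian motion, and put $\Xi_t=tX+B_t$. Then $\Xi_t-\int_0^t\E[X|\Xi_{[0,r]}]\,dr$ is a standard Brownian motion.
\end{enumerate}

\section{Superposition coding analysis}\label{spc}
In this section we choose the layers in Lemma~2. If $X$ is exactly $\cN(0,AI)$, the chain rule gives $I(V;Y_1)=\frac\ell2\ln(1+A)-I(W;Y_1|V)$. The rate in (\ref{block}) then becomes
\begin{equation}\label{gain}
R=\tfrac12\ln(1+A)+\frac{H(W|Y_1,V)-H(W|U_1,U_2,V)}{\ell}.
\end{equation}
So we beat DF when two hard decisions leave less uncertainty about $W$ than one unquantized observation.

We let the bin $V$ be a code of length $m$, and let $W$ select a codeword in it. Suppose that a relay fails to decode this codeword with probability $q$. A failure typically leaves about $\sqrt{m/\ln m}$ nats of uncertainty, so the first entropy in (\ref{gain}) is of order $q\sqrt{m/\ln m}$. If a failing relay reports only an erasure, the codeword is lost when both relays fail, so the second entropy is of order $q^2m$. The first term dominates for small $q$. The overhead is only the entropy of the erasure flags. The next lemma makes this precise.

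\head{Lemma 3} Fix $p>0$. There are $c_1,c_2>0$ such that for every large $m$ there are an integer $M$ and a decision rule $u$ with the following property. Let $\cC=(c(1),\dots,c(M))$ consist of independent uniform points of $\{\pm\sqrt p\}^m$, and let $W$ be uniform on $\{1,\dots,M\}$ and independent of $\cC$. Put $\tilde Y_i=c(W)+Z_i$ and $U_i=u(\cC,\tilde Y_i)\in\{1,\dots,M,*\}$. Then
\begin{equation}\label{inner}
H(W|\tilde Y_1,\cC)-H(W|U_1,U_2,\cC)\ge\frac{c_1}{\ln m},\qquad H(U_1|W,\cC)\le c_2\sqrt{\frac{\ln m}{m}} .
\end{equation}
\head{Proof} See Appendix~\ref{app3}.\done

The gain in (\ref{inner}) is less than one nat per block, so even a bounded shaping loss per block would cancel it. We avoid all such loss by adding one coordinate and rotating at random.

\head{Theorem 1} For every $p>0$ there are $b_p,g_p>0$ such that the following holds. On a flat channel with any SNR $A\ge p$, and for every $0<g<g_p$, there is a mode with
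\begin{equation}\label{thm1}
R=\tfrac12\ln(1+A)+g,\qquad \Omega\le b_p\,g^{3/2}\ln^2(1/g).
\end{equation}
\head{Proof} Take $\cC$ and $W$ from Lemma~3 and put $\ell=m+1$. Let $\rho$ be distributed as the norm of an $\cN(0,AI_\ell)$ vector, and let $O$ be a uniformly distributed $\ell\times\ell$ orthogonal matrix, with $\rho,O,\cC,W$ independent. Define $V=(\rho,O,\cC)$ and
\begin{equation}
X=\begin{cases}O\,\big(\sqrt{\rho^2-mp},\ c(W)\big),&\rho^2\ge mp,\\[2pt] O\,(\rho,0,\dots,0),&\rho^2<mp.\end{cases}
\end{equation}
Given $(\rho,\cC,W)$, the vector $X$ is uniform on the sphere of radius $\rho$. Hence $X\sim\cN(0,AI_\ell)$ and (\ref{gain}) applies. Since $A\ge p$, the central limit theorem gives
\[
\lambda:=\Pr\{\rho^2\ge mp\}\ge\Pr\{\chi^2_{m+1}\ge m\}\ge\tfrac13
\]
for large $m$.

If $\rho^2\ge mp$, relay $i$ computes $O^{T}Y_i$ and applies $u$ to the last $m$ coordinates. Given $V$, these coordinates are distributed as in Lemma~3, and the first coordinate is independent of them and of $W$. If $\rho^2<mp$, the relay outputs $*$. In that case both conditional entropies in (\ref{gain}) equal $\ln M$. By (\ref{block})--(\ref{inner}), this mode exceeds the DF rate by at least
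\[
g_m=\frac{c_1}{3(m+1)\ln m},\qquad\text{with overhead}\qquad \Omega\le\frac{2c_2\sqrt{\ln m}}{m^{3/2}} .
\]
Given a small $g$, take the largest $m$ with $g_m\ge g$. Then $m$ is of order $1/(g\ln(1/g))$, so $\Omega=O(g^{3/2}\ln^2(1/g))$, with constants depending only on $p$. Time sharing with DF at the same SNR lowers the gain to exactly $g$ and does not increase the overhead.\done

The overhead in (\ref{thm1}) is $o(g)$. By contrast, the proof of Lemma~1 shows that Gaussian CF needs an overhead of at least $6g$ for the same gain.

\section{Flat frequency response analysis}\label{flat}
Theorem~1 is meant to replace a DF slot, so we first identify a range in which optimal time sharing has such a slot. On the flat channel $C_0=\frac14\ln(1+P)$. Put
\begin{equation}
a=\Big(1+\frac1P\Big)\ln(1+P)-1>0,\qquad C_1=C_0+\tfrac12\min\{\ln2,\ a\}.
\end{equation}
The number $a$ increases with $P$ and exceeds $\ln2$ at $P=3$. So for $P\ge3$ the rate $C_1$ is $C_0$ plus half a bit, which is the threshold between DF and CF in \cite[Eq.~(13)]{KPS}.

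\head{Lemma 4} On the flat channel with $C_0<C\le C_1$, some allocation of rate $R_{TS}(C)$ carries a positive rate by DF.

\head{Proof} The rate is a continuous function of the time, energy and fronthaul given to the two modes, and these range over a compact set. So an optimal allocation exists. Suppose that it uses only CF, for a fraction $\tau=1/x$ of the time, and hence at SNR at most $Px$. If its rate exceeds $R_{DF}$, then (\ref{cf}) gives
\[
2\theta>\frac{(1+P)^x-1}{Px}\ge1+a(x-1).
\]
The second inequality holds because the middle expression is a power series in $x$ with positive coefficients, hence convex, with value $1$ and derivative $a$ at $x=1$. Thus $2(1-\theta)<e^{-a(x-1)}$, and the overhead satisfies
\[
-\tau\ln(1-\theta)>\tau\ln2+(1-\tau)a\ge\min\{\ln2,a\}.
\]
This forces $2C>R_{DF}+\min\{\ln2,a\}=2C_1$, a contradiction. So the rate is at most $R_{DF}$, and DF alone is also optimal.\done

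\section{Frequency-selective case analysis}\label{selective}
We now return to an arbitrary filter, and move a small amount of fronthaul from the CF slots to a DF slot.

\head{Theorem 2} For every filter, every feasible allocation that has rate $R<2C$ and carries a positive rate by DF satisfies $R<R^*(C)$. In particular, on the flat channel,
\begin{equation}\label{strict}
R^*(C)>R_{TS}(C)\qquad\text{for all } P>0 \text{ and } C_0<C\le C_1 .
\end{equation}
\head{Proof} Let $\Omega$ be the overhead of the allocation, all of which comes from its CF slots, and let $R_c$ be the total rate of these slots. Some DF slot has positive duration and positive SNR. Applying Theorem~1 in that slot raises the total rate by any small $g>0$, at the same power, with an added overhead $\omega=o(g)$.

If $R+\Omega<2C$, the new scheme is feasible for small $g$ and we are done. Otherwise $\Omega=2C-R>0$. Shorten every CF slot by the fraction $\epsilon=(g+\omega)/(R_c+\Omega)$, keeping its SNR and its $\theta$. This does not increase the power, and it frees exactly the required fronthaul $g+\omega$. The net change in rate is
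\[
g-\epsilon R_c=\frac{g\Omega-\omega R_c}{R_c+\Omega},
\]
which is positive for small $g$. Finally, Lemma~1 gives $R_{TS}(C)<2C$ for $C>C_0$, so (\ref{strict}) follows from Lemma~4.\done

For the example $P=3$ of \cite{KPS}, (\ref{strict}) covers $0.5<C\le1$ bit per channel use. The frequency-selective optima reported in \cite{KPS} use DF in the weaker bands and CF in the stronger ones. Any allocation of that form has positive overhead, so Theorem~2 applies to it.

\section{Capacity properties}\label{capacity}
We next prove an upper bound for arbitrary codes and relay maps. Consider a sequence of codes of rate $R$ with vanishing error probability. In this section $W$ is the message and $X=x(W)=\mathsf HX_{\rm in}$ is the filter output, so that $\E|X|^2\le n\Gamma$.

To make the relays symmetric, apply both relay maps to each observation:
\[
U=(f_1(Y_1),f_2(Y_1)),\qquad U'=(f_1(Y_2),f_2(Y_2)).
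\]
Then $U$ and $U'$ are i.i.d.\ given $W$. Define $L=H(W|Y_1)$, $h=H(U|W)$ and $e=H(W|U,U')$. We have
\begin{equation}\label{fano}
L\ge n(R-R_{DF}),\qquad e=o(n),\qquad h\le n(2C-R)+o(n).
\end{equation}
The first relation is $I(W;Y_1)\le nR_{DF}$, and the second is Fano's inequality. For the third, write $J_i=f_i(Y_i)$ and use Fano's inequality in
\[
h\le H(J_1|W)+H(J_2|W)=H(J_1,J_2)-I(W;J_1,J_2).
\]

For $0<s<1$ let $S=X+Z/\sqrt s$ be an auxiliary observation, where $Z\sim\cN(0,I)$ is independent of everything else. Put
\[
G(s)=H(W|U,S),\qquad D(s)=\E\big|X-\E[X|U,S]\big|^2 .
\]
The I-MMSE relation, applied conditionally on $U$, gives $G'(s)=-D(s)/2$. The first lemma, which is in the spirit of \cite{LO,BWO}, bounds $G$ from below.

\head{Lemma 5} For $0<s<1$, $\ L\le G(s)+hs/(1-s)$.
\head{Proof} See Appendix~\ref{app5}.\done

The second lemma limits the number of near neighbors in a code with small equivocation.

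\head{Lemma 6} Let $(W_1,W_2,S)$ have any joint law under which both $(W_1,S)$ and $(W_2,S)$ are distributed as $(W,S)$. With $X_j=x(W_j)$,
\begin{equation}\label{neighbors}
2H(W_1|W_2,S)\le\frac{1-s}{2}\,\E|X_1-X_2|^2+3L .
\end{equation}
\head{Proof} See Appendix~\ref{app6}.\done

We apply it to two guesses of the message, one from each relay.

\head{Lemma 7} For $0<\eta<1$,
\begin{equation}\label{Gbound}
G(1-\eta)\le\frac34L+\frac e2+\frac{n\Gamma\eta}{\ln(1/\eta)} .
\end{equation}
\head{Proof} Fix $s$. Given $(W,U,U',S)$, draw $W_1$ from the posterior of $W$ given $(U,S)$, and independently draw $W_2$ from the posterior of $W$ given $(U',S)$. Then $(W_1,U,S)$ and $(W_2,U',S)$ are both distributed as $(W,U,S)$.

We first bound the left side of (\ref{neighbors}). Since $W_2$ is independent of $W_1$ given $(U',S)$,
\[
H(W_1|W_2,S)\ge H(W_1|U',S)=H(U|U',S)+H(W_1|U,U',S)-H(U|W_1,U',S).
\]
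The first term on the right equals $I(U;W|U',S)+h$, which is at least $G(s)-e+h$. The second equals $G(s)$. The subtracted term is at most $H(U|W_1)=h$. Therefore
\begin{equation}\label{ent}
H(W_1|W_2,S)\ge2G(s)-e .
\end{equation}

Next let $\hat X=\E[X|U,S]$ and $\hat X'=\E[X|U',S]$. Given $(W,U,U',S)$, the vectors $X_1-\hat X$ and $X_2-\hat X'$ are independent and centered. Hence
\[
\E|X_1-X_2|^2=2D(s)+\E|\hat X-\hat X'|^2=4D(s)-2\E\ip{X-\hat X}{X-\hat X'} .
\]
The two estimation errors are i.i.d.\ given $(W,S)$. So the last expectation equals $\E|\beta|^2$, where $\beta=\E[X-\hat X|W,S]$. Moreover $\E\ip{\beta}{X}=\E\ip{X-\hat X}{X}=D(s)$, and the Cauchy--Schwarz inequality gives $\E|\beta|^2\ge D(s)^2/(n\Gamma)$. Thus
\begin{equation}\label{dist}
\E|X_1-X_2|^2\le4D(s)-\frac{2D(s)^2}{n\Gamma}.
\end{equation}

Put $F(\eta)=\big(G(1-\eta)-\frac34L-\frac e2\big)/n$, so that $F'(\eta)=D(1-\eta)/(2n)$. Substituting (\ref{ent}) and (\ref{dist}) in (\ref{neighbors}) gives
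\[
F\le\eta\big(F'-(F')^2/\Gamma\big),\qquad 0<\eta<1 .
\]
Hence $v=F/\eta$ satisfies $\eta v'=F'-v\ge(F')^2/\Gamma\ge0$. If $v(\eta)\le0$, then (\ref{Gbound}) holds. Otherwise $F'\ge v>0$ on $[\eta,1)$, and there $(-1/v)'(t)\ge1/(\Gamma t)$. Integrating over this interval gives $1/v(\eta)\ge\ln(1/\eta)/\Gamma$, which is (\ref{Gbound}).\done

\head{Theorem 3} For every filter and every $C$, every achievable rate $R$ satisfies
\begin{equation}\label{upper}
R\le R_{DF}+\frac{4\Gamma\eta}{\ln(1/\eta)}+\frac{4(2C-R)}{\eta}\qquad\text{for all }0<\eta<1 .
\end{equation}
\head{Proof} Lemma~5 with $s=1-\eta$ and Lemma~7 give
\[
\frac L4\le\frac e2+\frac{n\Gamma\eta}{\ln(1/\eta)}+\frac h\eta .
\]
Insert (\ref{fano}), divide by $n$ and let $n\to\infty$.\done

We can now combine the two directions.

\head{Theorem 4} For every filter and every $P>0$ there are $b,\delta_0>0$ such that (\ref{main}) holds for $0<\delta<\delta_0$. In particular $R^*$ is differentiable at $C_0$ with derivative $2$, and
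\begin{equation}\label{versus}
R^*(C_0+\delta)-R_{TS}(C_0+\delta)\ge\Big(\frac{12}{7}-o(1)\Big)\delta\qquad(\delta\downarrow0).
\end{equation}
On the flat channel, for small $\delta>0$, the capacity also exceeds every rate obtained by CF-DF time sharing with arbitrary scalar inputs and test channels.

\head{Proof} Start from DF with water-filling and choose a band with positive SNR. Apply Theorem~1 in that band with $g=2N\delta$. The total rate becomes $R_{DF}+2\delta=2C$, with overhead $\Omega=O(\delta^{3/2}\ln^2(1/\delta))$. Run this scheme for a fraction $2C/(2C+\Omega)$ of the time and stay idle otherwise. This meets the fronthaul constraint and has rate $(2C)^2/(2C+\Omega)\ge2C-\Omega$, which proves the right inequality in (\ref{main}).

For the left inequality put $r=2C-R^*(C)\ge0$, so that $R^*(C)-R_{DF}=2\delta-r$. Take $\eta=\delta\ln(1/\delta)/(8\Gamma)$. For small $\delta$ we have $\eta<1$ and $\ln(1/\eta)\ge\frac12\ln(1/\delta)$. Then (\ref{upper}) gives $2\delta-r\le\delta+4r/\eta$. Hence $\delta\le5r/\eta$, that is, $r\ge\delta^2\ln(1/\delta)/(40\Gamma)$.

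The remaining statements follow from (\ref{main}), from $R^*(C)=2C$ for $C\le C_0$, and from the two parts of Lemma~1.\done

\section{Conclusions and outlook}\label{concl}
We considered the symmetric Gaussian primitive diamond channel with a filter made of finitely many flat bands. Decoding a bin and forwarding erasure decisions inside it strictly improves Gaussian CF-DF time sharing whenever the allocation uses DF and its rate is below $2C$. This answers the question raised in \cite{KPS}. Just beyond the DF point, almost every added fronthaul bit becomes a message bit, although the loss relative to $2C$ is more than quadratic in the added rate.

Two problems remain. The first is the exact order of $2C-R^*(C)$, whose exponent we have only confined to $[3/2,2]$. The second is the capacity at a fixed distance beyond $C_0$. There Theorem~2 shows a strict gain without measuring it, and it says nothing about allocations that use CF alone.

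\appendices
\section{Lemma 1 Proof}\label{app1}
\emph{Part 1.} We have $1+2\theta A\le\max\{1,2\theta\}(1+A)$ and $(2\theta)^3(1-\theta)\le27/32<1$. So every mode in (\ref{cf}) satisfies $R\le\frac12\ln(1+A)+\Omega/6$. Averaging over the slots and using the concavity of the logarithm gives $R\le R_{DF}+\Omega/6$ for every allocation of power at most $P$. Since $\Omega\le2C-R=2\delta-(R-R_{DF})$, we get $7(R-R_{DF})\le2\delta$.

\emph{Part 2.} Let $T(A)$ be the tangent of $\frac12\ln(1+A)$ at $A=P$, and note that $T(A)\ge T(0)>0$. Let $\E X^2=A$ and $\Omega=I(Y_1;U_1|X)+I(Y_2;U_2|X)$. It suffices to find $K=K(P)$ such that
\begin{equation}\label{tangent}
I(X;U_1,U_2)\le T(A)+K\Omega .
\end{equation}
Indeed, averaging then gives $R-R_{DF}\le K(2C-R)$, and we may take $\kappa=2K/(K+1)$.

We always have $I(X;U_1,U_2)\le\frac12\ln(1+2A)\le T(A)+\frac12\ln2$, and $\frac12\ln(1+2A)\le T(A)$ once $A$ exceeds some $A_0$. Also $I(X;U_1,U_2)\le I(X;U_1)+I(X;U_2)$. So (\ref{tangent}) follows if $I(X;U_i)\le T(0)/2$ whenever $A\le A_0$ and $\Omega$ is below a threshold depending only on $P$.

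Drop the index $i$. Fix $B\ge1$ with $B^2\ge2A_0$, and let $J$ be the indicator of $|Y|\le B$. Then $\epsilon:=\Pr\{J=0\}\le(A_0+1)/B^2$, and
\[
I(X;U)\le H(J)+(1-\epsilon)I(Y;U|J=1)+\epsilon I(X;Y|J=0).
\]
Since $\Pr\{|X|\le B\}\ge\frac12$, some $x_0\in[-B,B]$ has $I(Y;U|X=x_0)\le2\Omega$. On $[-B,B]$, the density of $Y$ is at most $e^{2B^2}$ times its conditional density given $X=x_0$. Using the law of $U$ given $X=x_0$ as a reference output distribution bounds the second term by $2e^{2B^2}\Omega$. Using $\cN(0,B^2)$ as a reference output distribution bounds the third term by $H(J)+\epsilon\ln B+(A_0+1)/(2B^2)$. Choosing first $B$ large and then $\Omega$ small makes the total at most $T(0)/2$.

\section{Lemma 3 Proof}\label{app3}
Let $\varphi$ be the $\cN(0,I_m)$ density, let $Q(y)=\E\varphi(y-c(1))$, and let $\imath(x,y)=\ln\big(\varphi(y-x)/Q(y)\big)$. For every $x\in\{\pm\sqrt p\}^m$, the variable $\imath(x,x+Z_i)$ is distributed as a sum of $m$ independent copies of
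\[
\xi=\ln2-\ln\big(1+e^{-2p-2\sqrt p\,\zeta}\big),\qquad \zeta\sim\cN(0,1).
\]
This law does not depend on $x$. Therefore the variables $\imath_i=\imath(c(W),\tilde Y_i)$, $i=1,2$, are independent. The variable $\xi$ has mean $\mu\in(0,\ln2)$, variance $\sigma^2>0$ and a finite moment generating function.

\emph{Parameters.} Put $\Delta=\sqrt{m/\ln m}$ and $\alpha=e^{-3/\sigma}$. Define $t$, $\gamma$ and $M$ by
\[
\Phi(-t)=\frac{\alpha\Delta}{2m},\qquad \gamma=m\mu-t\sigma\sqrt m,\qquad M=\lceil e^{\gamma-\Delta}\rceil .
\]
Then $t/\sqrt{\ln m}\to1$, and $\gamma-\Delta\le\ln M\le m\ln2$ for large $m$. Lowering $\gamma$ by $3\Delta$ increases $t$ by $3/(\sigma\sqrt{\ln m})$, which multiplies $\Phi(-t)$ by $\alpha+o(1)$. Cram\'er's theorem thus gives
\begin{equation}\label{tails}
q:=\Pr\{\imath_1\le\gamma\}=(1+o(1))\frac{\alpha\Delta}{2m},\qquad \Pr\{\imath_1\le\gamma-3\Delta\}=(1+o(1))\,\alpha q .
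\end{equation}
Note that $e^{-\Delta}$ decays faster than any power of $m$.

\emph{The decisions.} Let $U_i=w$ if $w$ is the only index with $\imath(c(w),\tilde Y_i)>\gamma$, and let $U_i=*$ if there is no such unique index. For comparison, let $\bar U_i=W$ if $\imath_i>\gamma$, and $\bar U_i=*$ otherwise.

A codeword that was not sent is independent of $\tilde Y_i$, and $\E e^{\imath(c(w),y)}=1$ for every $y$. By Markov's inequality and the union bound,
\[
\Pr\{U_i\ne\bar U_i\}\le(M-1)e^{-\gamma}\le e^{-\Delta}.
\]
By Fano's inequality, $H(U_i|\bar U_i)$ and $H(\bar U_i|U_i)$ are both $O(me^{-\Delta})$. The pair $(\bar U_1,\bar U_2)$ reveals $W$ unless both entries are $*$, which has probability $q^2$. With $h_2$ denoting the binary entropy, we obtain
\begin{align}
H(W|U_1,U_2,\cC)&\le q^2m\ln2+O(me^{-\Delta})=\Big(\frac{\ln2}{2}+o(1)\Big)\alpha q\Delta,\label{two}\\
H(U_1|W,\cC)&\le h_2(q)+O(me^{-\Delta})=O\Big(\sqrt{\frac{\ln m}{m}}\Big).\nonumber
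\end{align}
The second line is the second claim of the lemma.

\emph{The equivocation of one observation.} This step follows the converse argument of \cite{VH}. Let $Q_\cC(y)=\frac1M\sum_w\varphi(y-c(w))$ be the density of $\tilde Y_1$ given $\cC$. By Bayes' rule,
\begin{equation}\label{bayes}
-\ln p(W|\tilde Y_1,\cC)=\ln M-\imath_1+\ln\frac{Q_\cC(\tilde Y_1)}{Q(\tilde Y_1)} .
\end{equation}
The last term is below $-\Delta$ with probability at most $e^{-\Delta}$, because $Q_\cC$ integrates to at most $e^{-\Delta}$ over the set $\{Q_\cC<e^{-\Delta}Q\}$. Outside this event, $\imath_1\le\gamma-3\Delta$ makes (\ref{bayes}) at least $\Delta$. Since (\ref{bayes}) is never negative, (\ref{tails}) gives
\[
H(W|\tilde Y_1,\cC)\ge\Delta\big((1+o(1))\alpha q-e^{-\Delta}\big)=(1+o(1))\,\alpha q\Delta .
\]
Subtracting (\ref{two}) and using $q\Delta=(1+o(1))\alpha/(2\ln m)$ proves the first claim.

\section{Lemma 5 Proof}\label{app5}
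Let $p(w|u,y)$ be the posterior probability of $W=w$ given $U=u$ and $S=y$. Put $\nu=1/s-1$, and let $\tilde Z\sim\cN(0,\nu I)$ be independent of all other variables. Then $k(w|u,y)=\E\,p(w|u,y+\tilde Z)$ is a probability distribution in $w$. For any $y,y'$, a change of measure from $\cN(y,\nu I)$ to $\cN(y',\nu I)$ and Jensen's inequality give
\begin{equation}\label{shift}
-\ln k(w|u,y)\le-\E\ln p(w|u,y'+\tilde Z)+\frac{|y-y'|^2}{2\nu}.
\end{equation}

Apply Talagrand's inequality to the law of $Z_1$ given each value of $(W,U)$. This yields $Z'\sim\cN(0,I)$, independent of $(W,U)$, with
\[
\E|Z_1-Z'|^2\le2I(Z_1;W,U)=2H(U|W)=2h .
\]
Use (\ref{shift}) with $y=X+Z_1$ and $y'=X+Z'$. The triple $(W,U,X+Z'+\tilde Z)$ is distributed as $(W,U,S)$. Since $U$ is a function of $Y_1$,
\[
L=H(W|U,Y_1)\le-\E\ln k(W|U,Y_1)\le G(s)+\frac h\nu .
\]

\section{Lemma 6 Proof}\label{app6}
We couple $X_1$ with a Gaussian vector through the innovations process. This device is familiar from Eldan's stochastic localization, see \cite{EM}. Related bounds between Gaussian correlation and integrated estimation error are discussed in \cite{IMMSE}.

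Put $\eta=1-s$, and let $\Theta$ be a further observation of $\eta X$ in independent $\cN(0,\eta I)$ noise. The sum $sS+\Theta$ is a sufficient statistic for $W$, and it equals $X$ plus $\cN(0,I)$ noise. Hence $H(W|S,\Theta)=L$. The posterior has the form
\begin{equation}\label{post}
\ln p(w|S,\Theta)=\ln p(w|S)+\ip{x(w)}{\Theta}-\frac\eta2|x(w)|^2-\psi(S,\Theta),
\end{equation}
where $\psi$ does not depend on $w$.

Let $B$ be a standard Brownian motion independent of $(W_1,W_2,S)$, and define
\[
\Xi_t=tX_1+B_t,\qquad \bar X_t=\E[X_1|W_2,S,\Xi_{[0,t]}],\qquad \tilde B=\Xi_\eta-\int_0^\eta\bar X_t\,dt .
\]
By the innovations theorem, applied conditionally on $(W_2,S)$, the vector $\tilde B$ is $\cN(0,\eta I)$ and independent of $(W_2,S)$. The endpoint $\Xi_t$ is a sufficient statistic for the path $\Xi_{[0,t]}$. So orthogonality and the I-MMSE relation give
\begin{equation}\label{corr}
\E\ip{X_1}{\tilde B}=\int_0^\eta\E|X_1-\bar X_t|^2dt=2I(W_1;\Xi_\eta|W_2,S)\ge2H(W_1|W_2,S)-2L .
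\end{equation}
The last step uses $H(W_1|W_2,S,\Xi_\eta)\le H(W_1|S,\Xi_\eta)=L$.

Now put $\Theta'=\eta X_2+\tilde B$. Then $(W_2,S,\Theta')$ is distributed as $(W,S,\Theta)$, so $\E\ln p(W_2|S,\Theta')=-L$. Evaluate the function in (\ref{post}) at $(W_1,S,\Theta')$ and at $(W_2,S,\Theta')$, and subtract. The term $\psi$ cancels. The first and third terms cancel in expectation, because $(W_1,S)$ and $(W_2,S)$ have the same law. As $\ln p(W_1|S,\Theta')\le0$, we get
\[
L\ge\E\ip{X_1-X_2}{\eta X_2+\tilde B}=-\frac\eta2\E|X_1-X_2|^2+\E\ip{X_1}{\tilde B},
\]
where we used $\E|X_1|^2=\E|X_2|^2$ and $\E\ip{X_2}{\tilde B}=0$. Together with (\ref{corr}), this is (\ref{neighbors}).

\end{document}
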